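# How Large Can a Basin of Attraction Be? Computational Limits of Tightening in Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "tighten after relax" approach to sparse PCA refines an initial estimator that lies in a basin of attraction. We ask how large this basin can be if any polynomial-time algorithm may do the refining. The question is nontrivial when the sample size $n$ lies between the sparsity $s$ and $s^2$. For the leading eigenvector of a general covariance matrix with constant eigengap, the critical cosine between the initial estimator and the truth is
$$\min\{(s/n)^{1/4},\ s^{2/3}/n^{1/2}\}.$$
Up to logarithmic factors, our algorithm attains the minimax rate from every initial estimator above this level. Under bipartite planted clique assumptions, no polynomial-time algorithm improves the level by a polynomial factor. Thus truncated power iteration has an optimal basin for $n\le s^{5/3}$, and we improve its known guarantee for larger $n$. The basin is polynomially wider in the spiked model, and lowering one eigenvalue suffices to lose this advantage. Initial estimators independent of the sample need only cosine $(s/n)^{1/2}$.

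## 1 Introduction

Suppose that we observe $n$ independent draws from $N(0,\Sigma)$ in $\mathbb R^d$, and that the leading eigenvector $u$ of $\Sigma$ has at most $s$ nonzero entries. With a constant eigengap and $d\ge s^2$, the minimax rate for estimating $u$ is $\sqrt{s\log d/n}$ (Vu and Lei, 2013; Cai et al., 2013).

Wang, Lu and Liu (2014) reach this rate in two stages. A convex relaxation supplies a point in a *basin of attraction*, and sparse orthogonal iteration pursuit (SOAP) then tightens it. Their statement about the basin has two features that matter here. It allows non-spiked covariance matrices. It also covers every point of the basin, so the initial estimator may depend on the sample in any way.

Only the first stage needs $n\gtrsim s^2\log d$. For $s\ll n\ll s^2$, estimation from scratch is believed to be intractable (Berthet and Rigollet, 2013), but tightening remains possible. An initial estimator might come from prior knowledge or from another measurement on the same subjects. We ask:

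> *How small can $\alpha$ be if one polynomial-time algorithm must tighten every unit vector $v$ with $|\langle u,v\rangle|\ge\alpha$?*

Earlier work concerns particular algorithms or classes of algorithms:

- The basin of Wang et al. (2014) requires $\sin\angle(u,v)\le1/4$, so $\alpha$ is close to one.
- For one component, SOAP is the truncated power method of Yuan and Zhang (2013). With truncation level $\hat s$, their analysis requires $\alpha\gtrsim\sqrt{\hat s\log d/n}+\sqrt{s/\hat s}$. Optimizing $\hat s$ gives $(s\log d/n)^{1/4}$, the best previous bound that we know.
- Kumar et al. (2026) use fresh samples at each truncated power step. They show that a coordinate vector with cosine $s^{-1/2}$ suffices when $n\gtrsim s^2\,\mathrm{polylog}\,d$. Celentano et al. (2020) bound the accuracy of first-order methods with side information. In both works the starting vector is independent of the noise.

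We determine the best exponent over all polynomial-time algorithms. The answer depends on the bottom of the spectrum, which does not affect the minimax rate. Suppose that the non-leading eigenvalues lie in $[1-\zeta,1]$, and put
$$\alpha^*=\Big(\frac sn\cdot\min\Big\{\bar\zeta,\ \frac{s^{5/3}}n\Big\}\Big)^{1/4},\qquad \bar\zeta=\max\{\zeta,(s/n)^{1/3}\}.\tag{1.1}$$
Up to subpolynomial factors, the results are as follows.

| Initial estimator | Covariance | Critical cosine |
|---|---|---|
| arbitrary | general ($\zeta=1$) | $\min\{(s/n)^{1/4},\,s^{2/3}/n^{1/2}\}$ |
| arbitrary | $(s/n)^{1/3}\le\zeta\le1$ | $\alpha^*$ |
| arbitrary | spiked ($\zeta=0$) | at most $(s/n)^{1/3}$ |
| independent of the sample | any $\zeta$ | $(s/n)^{1/2}$ |

There are three contributions:

- We give one algorithm, which does not need $\zeta$, whose basin contains all vectors with cosine at least $\alpha^*\log^5d$. Its new step uses the rows that truncation discards.
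- We prove a matching conditional lower bound. The reduction produces Gaussian data with an initial estimator whose signal is cancelled by its dependence on the noise.
- We obtain two polynomial separations, one between dependent and independent initial estimators and one between general and spiked covariance. For a general covariance with $n=s^{3/2}$, the critical cosine is $s^{-1/8}$. It is at most $s^{-1/6}$ in the spiked model, and it is $s^{-1/4}$ under independence.

Section 2 gives the setting and §3 the algorithm. The results are stated in §4, proved in §5 and discussed in §6. The appendices prove the lemmas.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For an index set $H$, $Y_H$ is $Y$ with the rows outside $H$ set to zero. $\mathsf{Truncate}(Y,q)$ keeps the $q$ rows of largest norm, or all rows if $q\ge d$. The *cosine* of $x\ne0$ is $|\langle u,x\rangle|/\|x\|$. In the upper bounds, constants $c,C$ depend only on the parameter $\kappa$ below.

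## 2 Background

**Model Class:** Fix $\kappa\in(0,1/3]$. For $\zeta\in[0,1]$, let $\mathcal M(s,d,\zeta)$ consist of the covariance matrices whose leading unit eigenvector $u$ is $s$-sparse and whose eigenvalues satisfy
$$1+\kappa\le\lambda:=\lambda_1\le1/\kappa,\qquad 1-\zeta\le\lambda_d\le\lambda_2\le1 .$$
The sample is i.i.d. $N(0,\Sigma)$, and $\widehat\Sigma$ is its sample covariance matrix.

**Basin of Attraction:** A *tightening procedure* maps the sample and a unit vector to a unit vector $\hat u$. An *$\alpha$-initializer* is a random unit vector with cosine at least $\alpha$, whose joint law with the sample is arbitrary.

A procedure *attracts* a family of initializers if $\sin\angle(\hat u,u)\le1/10$ with probability at least $9/10$, for every $\Sigma$ in the class and every initializer in the family. Our lower bounds rule out this weak property. Our main upper bound gives the minimax rate for all starting vectors simultaneously. We use real arithmetic and count eigenvector computations and semidefinite programs as polynomial-time operations.

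**Bipartite Planted Clique:** Consider a binary matrix with $d'$ columns, whose rows form one or two known blocks of sizes $N_i$. Under $H_0$ the entries are independent fair bits. Under $H_1$ we also choose uniformly a set $S'$ of $s'$ columns and $K_i$ rows in block $i$, and set all entries in the intersection of the chosen rows and columns to one.

**Assumption 2.1.** Suppose that all sizes are polynomially related, and that $s'^2/d'$ and each $K_i^2/N_i$ are at most $d'^{-c}$ for a fixed $c>0$. Then no randomized polynomial-time test has type I plus type II error at most $1/2$ for all large sizes.

The one-block case follows from the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3). It suffices for general covariance with $n\ll s^{5/3}$. Elsewhere we use two blocks, an additional assumption for which §6 gives evidence.

## 3 Tightening a Weak Initial Estimator

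For large integer constants $C_1,C_2$, set
$$T=\lceil C_1\log d\rceil,\qquad n_0=\Big\lfloor \frac n{3T}\Big\rfloor,\qquad q=\Big\lfloor\frac{n_0}{T^3\log d}\Big\rfloor,\qquad \hat s=C_2s .$$
Form $3T$ disjoint batches of size $n_0$, with sample covariances $\widehat\Sigma^A_t,\widehat\Sigma^B_t,\widehat\Sigma^C_t$ for $0\le t<T$. The initial estimator may depend on all of them.

The design rests on the following intuition. A sign vector on $m$ coordinates, chosen after seeing the data, can shift the noise along $u$ by about $\sqrt{m/n}$. It can therefore cancel a cosine $\alpha$ only if $m\gtrsim\alpha^2n$. But then its support $M$ satisfies $\|u_M\|^2\ge\alpha^2m/s$, so we can drop the signs and use $M$ itself.

**Algorithm 1:** $\mathsf{Amplify}(x)$.

1. Set $x_0=x/\|x\|$.
2. For $0\le t<T$, let $x_{t+1}$ be $\mathsf{Truncate}(\widehat\Sigma^C_tx_t,q)$ normalized to unit length.
3. Return $x_1,\dots,x_T$.

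**Algorithm 2:** $\mathsf{Expand}(M)$, where $|M|=m$.

1. Let $V_0\in\mathbb R^{d\times m}$ have columns $e_i$, $i\in M$.
2. For $0\le t<T$, set
$$Y_t=\widehat\Sigma^A_tV_t,\qquad V_{t+1}=\mathsf{Truncate}(Y_t,q),\qquad D_t=Y_t-V_{t+1},$$
and let $\rho_t$ be the largest row norm of $D_t$.
3. For each $t<T$, set $L_{t,0}=V_t$. For $0\le j<T$, let $L_{t,j+1}$ minimize $\|L\|$ subject to
$$\|L\|_F\le(1+\kappa/2)\|L_{t,j}\|_F,\qquad \big\|(L-\widehat\Sigma^B_jL_{t,j})D_t^T\big\|_\infty\le\frac{\rho_t\|L_{t,j}\|}{\sqrt q}.\tag{3.1}$$
End the inner loop if (3.1) is infeasible.
4. Return all nonzero columns of all $V_t$ and $L_{t,j}$.

**Algorithm 3:** $\mathsf{Tighten}(v)$.

1. For each $m\le d$, let $M_m$ index the $m$ largest $|v_i|$. Let $\sigma_m$ equal $\mathrm{sign}(v_i)\in\{\pm1\}$ on $M_m$ and zero elsewhere.
2. Collect the following *seeds*: $v$, every $\sigma_m$, the leading eigenvector of every $M_m\times M_m$ submatrix of $\widehat\Sigma^A_0$ (padded with zeros), and every output of every $\mathsf{Expand}(M_m)$.
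3. Run $\mathsf{Amplify}$ on each seed. Let $x$ maximize $x^T\widehat\Sigma x$ among the outputs.
4. Repeat the SOAP step $T$ times: replace $x$ by $\mathsf{Truncate}(\widehat\Sigma x,\hat s)$, normalized. Return $\hat u=x$.

## 4 Theoretical Results

### 4.1 Main Results

**Theorem 4.1.** Let $s\le n\le s^2$, let $d\ge s$ exceed a constant depending on $\kappa$, and let $\Sigma\in\mathcal M(s,d,\zeta)$. With probability at least $1-2/d$, simultaneously for all unit vectors $v$ with cosine at least $\alpha^*\log^5d$, Algorithm 3 returns $\hat u$ with
$$\sin\angle(\hat u,u)\le C\sqrt{s\log d/n}.\tag{4.1}$$

*Proof.* See §5.1. □

For the lower bounds, fix $1<\nu<2<\omega$, and let $s\to\infty$ with $n=\lceil s^\nu\rceil$ and $d=\lceil s^\omega\rceil$.

**Theorem 4.2.** Let $\zeta=s^{-\chi}$ for a fixed $0\le\chi\le(\nu-1)/3$, and let $\delta>0$. Under Assumption 2.1, no randomized polynomial-time procedure attracts all $\alpha^*s^{-\delta}$-initializers over $\mathcal M(s,d,\zeta)$ for all large $s$. If $\zeta=1$ and $\nu<5/3$, the one-block assumption suffices.

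*Proof.* See §5.2. □

The hard covariance matrices have one eigenvalue near two, one slightly below one, and all others equal to one. For $\zeta=0$, Theorem 4.1 needs only cosine $(s/n)^{1/3}\log^5d$. For every $1<\nu<2$, this is polynomially below the limit in Theorem 4.2 for $\zeta=1$. So one lowered eigenvalue shrinks the best possible basin.

### 4.2 Independent Initial Estimators

**Theorem 4.3.** (i) In the setting of Theorem 4.1, let $v$ be independent of the sample, with cosine at least $\sqrt{s/n}\log^5d$. Then (4.1) holds with probability at least $1-2/d$.

(ii) Let $\delta>0$. Under the one-block assumption, no randomized polynomial-time procedure attracts all independent $\sqrt{s/n}\,s^{-\delta}$-initializers over $\mathcal M(s,d,0)$ for all large $s$.

*Proof.* See §5.3. □

Part (i) is essentially the argument of Kumar et al. (2026), and we include it for comparison. For general covariance with $n\ll s^{5/3}$, the critical cosine under dependence is the square root of the one under independence.

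## 5 Proof of Main Results

### 5.1 Proof of Theorem 4.1

For $s\le n\le s^2$ we have $\alpha^*\ge(s/n)^{1/3}\ge(s/n)^{1/2}$. We may therefore assume $n\ge s\log^{10}d$, since otherwise the claim is vacuous. Then
$$q\asymp n/\log^5d,\qquad 2\hat s\le q\le s^2\le d^2 .$$
We fix a small constant $\eta=\eta(\kappa)$ before choosing $C_1$. In the lemmas, $1\le m\le\min\{d,q/4\}$.

**Proof Strategy:** Apart from $v$ itself, each seed depends on $v$ only through a signed set of $m$ coordinates. There are at most $(2d)^m$ such sets. We analyze a fixed one with failure probability about $d^{-4m}$ and take a union bound. The first lemma controls the noise at this probability level.

**Lemma 5.1.** Let $W$ be a batch covariance minus $\Sigma$. Fix a matrix $L$ with $d$ rows and at most $m$ columns, and vectors $y_1,\dots,y_d$ of matching dimension. With probability at least $1-Cd^{-4m}$:

(a) $\|L^TWu\|\le\sqrt{m/q}\,\|L\|$ and $\|L^TWL\|\le T^{-1}\sqrt{m/q}\,\|L\|^2$.

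(b) For every $H$ with $|H|\le q$, $(WL)_H=\Gamma_HL$ for a matrix with $\|\Gamma_H\|\le1/T$.

(c) $WL=\Gamma L+E$, where $\|\Gamma\|\le1/T$ and $\|Ey_i\|_\infty\le q^{-1/2}\|L\|\|y_i\|$ for all $i$.

**Lemma 5.2.** Let $x$ be independent of the batches $\widehat\Sigma^C_t$, with cosine at least $T\sqrt{\max\{s,m\}/q}$. With probability at least $1-CTd^{-4m}$, some output $x_t$ of $\mathsf{Amplify}(x)$ has $\sin\angle(x_t,u)\le\eta$.

**Lemma 5.3.** Fix $M$ with $|M|=m$, and let $r=\|u_M\|$. With probability at least $1-CT^2d^{-4m}$:

(a) If $r^2\ge T^3s\sqrt m/q$, some output of $\mathsf{Expand}(M)$ has cosine at least $\eta$.

(b) If $r^2\ge\max\{T\zeta,\sqrt{m/q}\}$, the leading eigenvector of the $M\times M$ submatrix of $\widehat\Sigma^A_0$ has cosine at least $r/2$.

The lemmas are proved in Appendix A. Apply Lemma 5.3 to every $M$, and Lemma 5.2 to the seed of largest cosine generated by each signed set. The total failure probability is at most $\sum_m(2d)^mCT^2d^{-4m}\le1/d$. We work on the complementary event, which does not involve $v$.

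**Finding a Good Seed:** Let $v_{(1)}\ge\dots\ge v_{(d)}$ be the sorted values $|v_i|$, and let $v_{(d+1)}=0$. Then $v=\sum_m(v_{(m)}-v_{(m+1)})\sigma_m$, and
$$\sum_m(v_{(m)}-v_{(m+1)})\sqrt m\le\sum_mv_{(m)}/\sqrt m\le\sqrt{\log(ed)} .$$
Hence some $\sigma_m$ has cosine at least $a=\alpha^*\log^5d/\sqrt{\log(ed)}$. For large $d$ we have $a\ge2T\sqrt{s/q}$.

Put $r=\|u_{M_m}\|$. Since $|\langle u,\sigma_m\rangle|\le r\sqrt{\min\{s,m\}}$,
$$r\ge a\sqrt{\max\{s,m\}/s}\ge2T\sqrt{\max\{s,m\}/q}.\tag{5.1}$$
In particular $m\le q/4$. If $m\le a^2q/T^2$, the seed $\sigma_m$ meets the hypothesis of Lemma 5.2. Otherwise (5.1) gives
$$r^2\ge\frac{a^2m}s\ge\max\Big\{\frac{a^4q}{T^2s},\ \frac{a^3\sqrt{qm}}{Ts}\Big\},\tag{5.2}$$
and there are two cases.

- Suppose that $s^{5/3}/n\le\bar\zeta$, so $\alpha^*=s^{2/3}/\sqrt n$. Then $a^3q^{3/2}/s^2\ge c\log^6d\ge T^4$, and (5.2) gives $r^2\ge T^3s\sqrt m/q$. Lemma 5.3(a) supplies a seed with cosine at least $\eta$. Since $r\le1$ and $q\le s^2$, both $s/q$ and $\sqrt{m/q}$ are at most $T^{-3}$. So this seed meets the hypothesis of Lemma 5.2.
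- Otherwise $\alpha^{*4}\ge s\zeta/n$ and $\alpha^{*3}\ge s/n$. Then (5.2) gives $r^2\ge\max\{T\zeta,\sqrt{m/q}\}$. By Lemma 5.3(b) and (5.1), the eigenvector seed meets the hypothesis of Lemma 5.2.

In every case, some output of $\mathsf{Amplify}$ has sine at most $\eta$.

**Final Tightening:** Gaussian covariance concentration (Vershynin, 2018, §4.6) and a union bound over supports give the following with probability at least $1-1/d$. For $j\in\{2\hat s,q\}$ and all $j$-sparse unit vectors $x,y$,
$$|x^T(\widehat\Sigma-\Sigma)y|\le C\sqrt{j\log d/n}.\tag{5.3}$$
The right side is $o(1)$ as $d\to\infty$. A unit vector $x$ with sine $\theta$ satisfies $\lambda(1-\theta^2)\le x^T\Sigma x\le\lambda-\kappa\theta^2$. So the vector selected in Step 3 has $\theta\le2\eta/\kappa$.

For Step 4 we use the usual hard-thresholding argument (compare Jain et al., 2014). Let $y=\widehat\Sigma x$, let $H$ be the retained set, and let $F=H\cup\mathrm{supp}(u)$. Then
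$$y_F=\lambda\langle u,x\rangle u+f,\qquad\|f\|\le\theta+\epsilon .$$
By (5.3), $\epsilon=o(1)$ in the first iteration and $\epsilon\le C\sqrt{s\log d/n}$ afterwards.

If anything is discarded, at least $\hat s-s$ retained entries of $y$ are entries of $f$, and each dominates every discarded entry. Thus $\|y_F-y_H\|\le\sqrt{s/(\hat s-s)}\,\|f\|$. The next sine is therefore at most
$$\frac{\big(1+(C_2-1)^{-1/2}\big)(\theta+\epsilon)}{\lambda\sqrt{1-\theta^2}}\le(1-\kappa/4)(\theta+\epsilon)$$
when $\theta\le2\eta/\kappa$, $\eta$ is small and $C_2$ is large. This recursion preserves $\theta\le2\eta/\kappa$, and $T$ iterations give (4.1). □

### 5.2 Proof of Theorem 4.2

Let $s'=\lfloor s/2\rfloor$. Under $H_1$, let $\xi$ be the indicator vector of the planted rows, and let $w=\mathbf 1_{S'}/\sqrt{s'}$. We use two lemmas, proved in Appendix B.

**Lemma 5.4.** Let $A$ be a matrix with $n$ rows, generated independently of the clique instance, with $\|A\|\le\sqrt{s'}/\log d$. In polynomial time one can construct a matrix that, under $H_1$ and up to total variation $o(1)$, equals $A\xi w^T+G$. Here $G$ is standard Gaussian and independent of $\xi$, $w$ and the variables used to generate $A$.

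**Lemma 5.5.** Suppose that, under $H_1$, a polynomial-time algorithm finds a vector within distance $0.11$ of $\pm w$ with probability at least $0.9-o(1)$. Then some polynomial-time test has total error at most $0.1+o(1)$.

**Proof Strategy:** We append $m$ pure-noise coordinates and make the hidden factor $A\xi$ depend on a sparse combination of them. A nonnegative sparse random matrix spreads $\xi$ over these coordinates. This lets us write down a correlated vector without knowing $\xi$. The matrix must be centered to meet the norm bound, as in the dense Bernoulli rotations of Brennan and Bresler (2020), and centering destroys sparsity. The new step absorbs the resulting dense term exactly into the sampling noise. Its only effect is to make the initializer depend on the sample.

**Parameters:** It suffices to rule out $\alpha^*s^{-2\delta}$-initializers for every small $\delta>0$. Set
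$$r_0^2=\min\{\zeta,s^{5/3}/n\},\qquad m=\lceil r_0\sqrt{sn}\rceil,\qquad r=r_0s^{-\delta}.$$
Then $m/s\to\infty$, $m\le\min\{n,\lceil s^{4/3}\rceil\}$, and $r_0\sqrt{s/m}\sim\alpha^*$. The inequality $r_0^2\le s^{5/3}/n$ also gives $nr_0^2\le s\sqrt m$.

Take the clique instance with
$$d'=d-m,\qquad N_1=m,\quad K_1=\lfloor\sqrt m\,s^{-\delta}\rfloor,\qquad N_2=n,\quad K_2=\lceil ns^{\delta-1}\rceil .$$
It satisfies the conditions of Assumption 2.1 for small $\delta$, and
$$nr^2/K_1\le2s^{1-\delta},\qquad n/K_2\le s^{1-\delta}.\tag{5.4}$$

**Reduction:** Put $\beta=s/(4m)=o(1)$ and $\tau=2r/\sqrt s$. Draw independent standard Gaussian arrays $X\in\mathbb R^{n\times m}$, $Z\in\mathbb R^{n\times N_2}$ and $\varepsilon\in\mathbb R^m$. Independently, draw $B\in\{0,1\}^{m\times m}$ with i.i.d. Bernoulli$(\beta/K_1)$ entries. Define $A=[A_1,A_2]$ by
$$A_1=\tau X\,\mathrm{diag}(\varepsilon)(B-\mathbb EB),\qquad A_2=K_2^{-1/2}(I_n-\tau^2\beta^2XX^T)^{1/2}Z .$$
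Apply Lemma 5.4, and run the tightening procedure on the sample and initializer
$$[\,X,\ A\xi w^T+G\,]\in\mathbb R^{n\times d},\qquad v=(\varepsilon/\|\varepsilon\|,\,0).\tag{5.5}$$

We check that this is well defined with probability $1-o(1)$. With that probability, $\|X\|,\|Z\|\le3\sqrt n$ and $\|\varepsilon\|_\infty\le C\sqrt{\log d}$. Since $m\beta/K_1=s/(4K_1)\ge1$, the matrix Bernstein inequality (Tropp, 2012) also gives $\|B-\mathbb EB\|\le C\sqrt{s/K_1}\log d$.

Hence $\tau\beta\|X\|\le2s^{-\delta}<1$, so the square root exists. By (5.4),
$$\|A\|\le C\sqrt{nr^2/K_1}\,\log^{3/2}d+3\sqrt{n/K_2}\le\sqrt{s'}/\log d .$$

**Law of the Sample:** Write $\xi=(\xi_1,\xi_2)$ and $\ell=B\xi_1$. The $\ell_j$ are i.i.d. binomial with mean $\beta$, and
$$A_1\xi_1=\tau X\big((\ell_j-\beta)\varepsilon_j\big)_{j\le m}.$$
We have $(\ell_j-\beta)^2=\beta^2+\ell_j(\ell_j-2\beta)$, and the last term is nonnegative because $\ell_j$ is an integer. Without changing the joint law of the construction, we can therefore realize $\varepsilon$ through
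$$(\ell_j-\beta)\varepsilon_j=\beta\gamma_j+\sqrt{\ell_j(\ell_j-2\beta)}\,\gamma'_j ,$$
where $\gamma,\gamma'$ are fresh independent standard Gaussian vectors.

Set $b_j=\tau\sqrt{\ell_j(\ell_j-2\beta)}\,\gamma'_j$. Then $A\xi=Xb+z$, where
$$z=\tau\beta X\gamma+(I_n-\tau^2\beta^2XX^T)^{1/2}\,Z\xi_2/\sqrt{K_2}.$$
Condition on $\mathcal F=(\xi,w,B,\gamma')$, which determines $b$. Given also $X$, the two terms of $z$ are independent centered Gaussians whose covariances sum to $I_n$. Thus $z\sim N(0,I_n)$, whatever the value of $X$.

For the analysis, take $z$ to be a fresh standard Gaussian if $\tau\beta\|X\|>1$, and do the same for $G$ if Lemma 5.4 does not apply. This changes the experiment by $o(1)$ in total variation. Given $\mathcal F$, the rows of the sample are now exactly i.i.d. $N(0,\Sigma)$, with
$$\Sigma=\begin{pmatrix}I_m&bw^T\\ wb^T&I_{d'}+(1+\|b\|^2)ww^T\end{pmatrix}.$$

**Membership in the Model:** On the span of $(b,0)$ and $(0,w)$, the matrix $\Sigma$ has determinant $2$ and trace $3+\|b\|^2$. On the orthogonal complement it is the identity. Its two exceptional eigenvalues are thus
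$$\lambda\in[2,\,2+2\|b\|^2],\qquad 2/\lambda\in[1-\|b\|^2,\,1],$$
and $u\propto(b/(\lambda-1),\,w)$.

Since $\mathbb E\|b\|^2\le\tau^2m\beta=r^2$, we have $\|b\|^2=o_P(\zeta)$. The support size of $b$ is binomial with mean at most $s/4$, so it is at most $s/2$ with probability $1-o(1)$. Hence $\Sigma\in\mathcal M(s,d,\zeta)$ with probability $1-o(1)$, and $\|u-(0,w)\|=o_P(1)$.

**Cosine of the Initializer:** The products $\varepsilon_jb_j$ are i.i.d., with
$$\mathbb E\,\varepsilon_jb_j=\tau\,\mathbb E\frac{\ell_j(\ell_j-2\beta)}{\ell_j-\beta}=(1+o(1))\tau\beta,\qquad\mathbb E(\varepsilon_jb_j)^2\le3\tau^2\mathbb E\ell_j^2\le6\tau^2\beta .$$
Chebyshev's inequality gives $\langle\varepsilon,b\rangle=(1+o_P(1))\tau s/4$. Therefore
$$\langle u,v\rangle=(1/2+o_P(1))\,r\sqrt{s/m}=(1/2+o_P(1))\,\alpha^*s^{-\delta}.$$
After replacing $v$ by $u$ on an event of probability $o(1)$, we obtain an $\alpha^*s^{-2\delta}$-initializer.

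Suppose that a procedure attracts all such initializers, and apply its guarantee conditionally on $\mathcal F$. With probability at least $0.9-o(1)$, the last $d'$ coordinates of its output lie within $0.11$ of $\pm w$. By Lemma 5.5 this contradicts Assumption 2.1.

Finally, suppose that $\zeta=1$ and $\nu<5/3$. Then $K_1\ge ns^{\delta-1}$ for small $\delta$. We may use a single block, with $N_2=m$, $K_2=K_1$, $\xi_2=\xi_1$ and $A=A_1+A_2$. The bounds (5.4) and the rest of the proof are unchanged. □

### 5.3 Proof of Theorem 4.3

For (i), apply Lemma 5.2 with $m=1$ to the seed $v$, and then the final tightening argument of §5.1.

For (ii), let $\delta$ be small and put $a=s^{-\delta}\sqrt{s/n}$. Use one block with $d'=d-1$, $K_1=\lceil ns^{\delta-1}\rceil$ and $N_1=\lceil K_1^2s^\delta\rceil\le n$. Draw $x\sim N(0,(1+a^2)I_n)$ and an independent standard Gaussian $Z\in\mathbb R^{n\times N_1}$. Set
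$$A=\frac{a\,x\mathbf 1^T}{(1+a^2)K_1}+\frac Z{\sqrt{(1+a^2)K_1}} .$$
Then $\|A\|\le Cs^{(1-\delta)/2}$ with probability $1-o(1)$, so Lemma 5.4 applies.

Given $(\xi,w)$, the pairs $(x_i,(A\xi)_i)$ are i.i.d. Gaussian with variances $1+a^2$ and $1$, and covariance $a$. The rows of $[x,\ A\xi w^T+G]$ therefore have the spiked covariance $I_d+(a,w)(a,w)^T$. The fixed vector $e_1$ has cosine $a/\sqrt{1+a^2}\ge s^{-2\delta}\sqrt{s/n}$. Lemma 5.5 gives a contradiction as before. □

## 6 Discussion

**Evidence for the Two-Block Assumption:** The standard low-degree calculation supports Assumption 2.1 with two blocks. Let $I$ and $J$ count the rows and columns shared by two independent plantings. The degree-$\le D$ part of the likelihood ratio has squared norm $\mathbb E\sum_{l\le D}\binom{IJ}l$. The variables $I$ and $J$ are independent, and each is at least $i$ with probability at most $(2d'^{-c})^i$. So the squared norm is at most
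$$1+\sum_{i,j\ge1}(2d'^{-c})^{i+j}\min\{2^{ij},(ij+1)^D\}.$$
Take $D\le\log^{3/2}d'$. The minimum is then at most $d'^{\,c(i+j)/2}$, as one sees from its first term when $\min\{i,j\}\le(c/2)\log_2d'$ and from its second otherwise. Hence the squared norm is $1+o(1)$. This is evidence for the assumption and does not prove it.

**Scope:** The lower bound uses worst-case dependence between the initializer and the sample, which any guarantee for a whole basin must cover. A particular initializer may behave better. The upper bound is proved for Gaussian data, one component and a constant eigengap. For $\zeta$ polynomially below $(s/n)^{1/3}$, including the spiked model, we only place the critical cosine between $(s/n)^{1/2}$ and $(s/n)^{1/3}$.

## 7 Conclusion

Under Assumption 2.1, we have identified the exponent of the largest basin of attraction available in polynomial time for non-spiked sparse PCA. Truncated power iteration attains it up to $n=s^{5/3}$, and Algorithm 3 attains it throughout $s\ll n\ll s^2$. Reusing the sample and leaving the spiked model both preserve the minimax rate, but each raises by a polynomial factor the correlation that an initial estimator must have.

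## A Proofs for the Upper Bound

### A.1 Proof of Lemma 5.1

Write the batch as $Z\Sigma^{1/2}$, with $Z\in\mathbb R^{n_0\times d}$ standard Gaussian. Choose $O\in\mathbb R^{d\times m}$ with orthonormal columns whose span contains the range of $\Sigma^{1/2}L$. Put
$$P=O^TZ^TZO/n_0,\qquad R=\Sigma^{1/2}(I-OO^T).$$
Since $ZO$ and $Z(I-OO^T)$ are independent, we can write
$$WL=\Psi O^T\Sigma^{1/2}L,\qquad\Psi=\Sigma^{1/2}O(P-I)+n_0^{-1/2}RGP^{1/2},$$
where $G\in\mathbb R^{d\times m}$ is standard Gaussian and independent of $P$.

Let $t=4m\log d\le q\log d$. We use the Gaussian singular value bounds (Vershynin, 2018) and a union bound over $H$. With probability at least $1-Ce^{-t}$,
$$\|P-I\|\le C\sqrt{t/n_0},\qquad\|G^TR^Tu\|\le C\sqrt t,\qquad\max_{|H|\le q}\|(RG)_H\|\le C\sqrt{q\log d}.$$
Now $\sqrt{\log d/n_0}\le T^{-3/2}q^{-1/2}$, and $L^TWL=L^T\Sigma^{1/2}O(P-I)O^T\Sigma^{1/2}L$. This proves (a) and (b) for large $d$.

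For (c), condition on $P$ with $\|P\|\le2$. Let $\mathcal G$ be the set of $G_0$ such that
$$\|RG_0P^{1/2}O^T\Sigma^{1/2}Ly_i\|_\infty\le C\sqrt{\log d}\,\|L\|\|y_i\|\quad\text{for all }i .$$
By a union bound over $d^2$ Gaussian variables, $\mathcal G$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-t}$ we can write $G=G_0+\Delta$ with $G_0\in\mathcal G$ and $\|\Delta\|_F\le\sqrt{2t}$.

Let $E$ be the contribution of $G_0$ to $WL$, which satisfies the required bound. The remainder is $\Gamma L$ with $\|\Gamma\|\le C\sqrt{t/n_0}\le1/T$. □

### A.2 Proof of Lemma 5.2

Let $a_t$ be the cosine of $x_t$, and apply Lemma 5.1 at each step, conditionally on the past. Let $y=\widehat\Sigma^C_tx_t$, with retained set $H$. Then
$$|\langle u,y\rangle|\ge\lambda a_t-\sqrt{m/q},\qquad\|y_H\|\le\|\Sigma x_t\|+1/T .$$
Every discarded entry is at most $\|y_H\|/\sqrt q$ in absolute value, so $|\langle u,y-y_H\rangle|\le\sqrt{s/q}\,\|y_H\|$. Whenever $a_t\ge a_0/2$, it follows that
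$$a_{t+1}\ge a_t\Big(\frac{\lambda-2/T}{\|\Sigma x_t\|+1/T}-\frac2T\Big).$$
In particular $a_1\ge a_0/2$.

If $\sin\angle(x_t,u)>\eta$, then $\|\Sigma x_t\|^2\le\lambda^2-(\lambda^2-1)\eta^2$, and the factor in parentheses is at least $1+c$. If this held for all $t\ge1$, we would have $a_T\ge(1+c)^{T-1}a_0/2$. Since $a_0\ge1/d$, this exceeds one for large $C_1$, a contradiction. □

### A.3 Proof of Lemma 5.3

**Part (b).** We have $\|\Sigma-I-(\lambda-1)uu^T\|\le\zeta$. By Lemma 5.1(a) with $L=V_0$, the submatrix is within $2r^2/T$ of $I+(\lambda-1)u_Mu_M^T$ in spectral norm. Its leading unit eigenvector $x$ thus satisfies
$$(\lambda-1)\langle u,x\rangle^2\ge(\lambda-1)r^2-4r^2/T,$$
which proves the claim.

**Part (a).** Apply Lemma 5.1, conditionally on the past, to each of the at most $T+T^2$ products with a batch covariance. In the inner loop, take the $y_i$ to be the rows of $D_t$. Choose $C_1$ so that $(\lambda/(1+\kappa/2))^T\ge d^3$. Since $q\le s^2$, the hypothesis gives
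$$\sqrt{m/q}\le s\sqrt m/q\le r^2/T^3,\qquad\sqrt m/r^2\le d^2/T^3.\tag{A.1}$$

Suppose that every output has cosine below $\eta$. Then every computed matrix $L$ among the $V_t$ and $L_{t,j}$ satisfies
$$\|\Sigma L\|_F\le\sqrt{1+\lambda^2\eta^2}\,\|L\|_F\le(1+\kappa/4)\|L\|_F.\tag{A.2}$$
Lemma 5.1(b) and induction give, for $t\le T$,
$$\|V_t\|\le e\lambda^t,\qquad\|V_t\|_F\le\sqrt m\,(1+\kappa/2)^t.\tag{A.3}$$

*Step 1: some truncation discards signal.* Put $h_t=V_t^Tu$ and $g_t=D_t^Tu$. Then $\|h_0\|=r$ and
$$h_{t+1}=\lambda h_t+V_t^T(\widehat\Sigma^A_t-\Sigma)u-g_t .$$
By Lemma 5.1(a), (A.1) and (A.3), the middle term has norm at most $\lambda^tr/(4T)$.

Call $t$ *lossy* if $\langle g_t,h_t\rangle>\lambda^tr\|h_t\|/(4T)$. If $t$ is not lossy, taking the inner product with $h_t/\|h_t\|$ gives
$$\|h_{t+1}\|\ge\lambda\|h_t\|-\lambda^tr/(2T).$$
So $\|h_t\|\ge\lambda^tr/2$ up to and including the first lossy index.

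If no $t<T$ were lossy, then $\lambda^Tr/2\le\|V_T\|_F$, contrary to (A.1) and (A.3). Fix the first lossy $t$. Then
$$\langle g_t,h_t\rangle\ge\frac{\lambda^{2t}r^2}{8T},\qquad\|g_t\|\le C\lambda^t,\qquad\rho_t\le C\lambda^t\sqrt{m/q}.\tag{A.4}$$
The second bound follows from $\|g_t\|\le\|(Y_t)_{\mathrm{supp}(u)}\|$ and Lemma 5.1(b). The third follows from $q\rho_t^2\le\|V_{t+1}\|_F^2\le m\|V_{t+1}\|^2$.

*Step 2: the inner loop preserves that signal.* Write $L_j=L_{t,j}$ and $W_j=\widehat\Sigma^B_j-\Sigma$. Take $\Gamma$ and $E$ from Lemma 5.1(c). By that lemma and (A.2), the matrix
$$(\Sigma+\Gamma)L_j=\widehat\Sigma^B_jL_j-E$$
is feasible for (3.1). Its spectral norm is at most $(\lambda+1/T)\|L_j\|$. Hence the loop runs to completion, and
$$\|L_j\|\le e^2\lambda^{t+j},\qquad\|L_j\|_F\le\sqrt m\,(1+\kappa/2)^{t+j}.\tag{A.5}$$

Let $\phi_j=u^TL_jg_t$, so that $\phi_0=\langle g_t,h_t\rangle$. We have
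$$\phi_{j+1}-\lambda\phi_j=u^TW_jL_jg_t+u^T(L_{j+1}-\widehat\Sigma^B_jL_j)D_t^Tu .$$
The first term is at most $\sqrt{m/q}\,\|L_j\|\|g_t\|$ in absolute value. By (3.1) and $\|u\|_1^2\le s$, the second is at most $s\rho_t\|L_j\|/\sqrt q$ in absolute value. By (A.1), (A.4) and (A.5), their total is at most $C\lambda^{2t+j}r^2/T^3$. Summing over $j$ gives
$$\phi_T\ge\lambda^{2t+T}r^2\Big(\frac1{8T}-\frac C{T^2}\Big)\ge\frac{\lambda^{2t+T}r^2}{16T}.$$
On the other hand,
$$\phi_T\le\|L_T\|_F\|g_t\|\le C\sqrt m\,\lambda^{2t}(1+\kappa/2)^T .$$
Together these imply $d^3\le CT\sqrt m/r^2$, which contradicts (A.1). □

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 5.4

We use the Gaussianization device of Ma and Wu (2015) and Brennan et al. (2018). Let $\mu=1/\log d$. Let $f$ be the density, relative to $N(0,1)$, of $N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. Then $f\le(1+o(1))e^{1/2}\le2$.

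By rejection sampling, replace each one by a draw with relative density $f$, and each zero by a draw with relative density $2-f$. A fair bit becomes exactly $N(0,1)$. A planted entry becomes $N(\mu,1)$ up to total variation $e^{-c\log^2d}$. Up to total variation $o(1)$, we obtain
$$Y=\mu\sqrt{s'}\,\xi w^T+G_1,$$
with $G_1$ standard Gaussian.

Put $\bar A=A/(\mu\sqrt{s'})$, so $\|\bar A\|\le1$. Return $\bar AY+(I-\bar A\bar A^T)^{1/2}G_2$, where $G_2$ is a fresh standard Gaussian matrix. Conditionally on $\xi$, $w$ and the variables generating $A$, this has mean $A\xi w^T$ and standard Gaussian noise. □

### B.2 Proof of Lemma 5.5

Let $\widehat S$ index the $s'$ largest absolute entries of the estimate. Pair the elements of $S'\setminus\widehat S$ with those of $\widehat S\setminus S'$. Each pair contributes at least $1/(2s')$ to the squared error. So $|S'\setminus\widehat S|\le2(0.11)^2s'<0.1s'$ whenever the estimate is accurate.

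Reject $H_0$ if at least $K_1$ rows each have at least $0.9s'$ ones in the columns $\widehat S$. Under $H_1$ this happens with probability at least $0.9-o(1)$. Under $H_0$, Hoeffding's inequality and a union bound over all row and column sets bound the rejection probability by
$$d^{s'}(2n)^{K_1}e^{-0.32K_1s'}=o(1),$$
because $K_1$ and $s'$ grow polynomially in $d$. □
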